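# e-GLI: Gain–Loss Investing and the Exact Limit of Online False Discovery Rate Control with e-values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditionally valid e-values permit online false discovery rate (FDR) control on dependent data, but it has not been known how many discoveries they can support. For every stationary ergodic stream of e-values, we find the smallest FDR level at which any procedure can sustain a given discovery rate. The answer is a formula in the conditional gain $(e_t-1)_+$ and loss $(1-e_t)_+$. A new algorithm, gain–loss investing (e-GLI), approaches this limit without a model of the dependence and controls the FDR in finite samples. Three consequences follow. Deciding online is asymptotically free when the conditional gain–loss ratio is unbounded, and otherwise has a price that we compute exactly. When the ratio is bounded, every deterministic procedure suffers α-death with positive probability. Among streams with a given marginal law, independence is the least favorable case.

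## 1. Introduction

Systems that monitor traffic, prices or machines test one hypothesis after another on serially dependent data. They are expected to keep finding signals for as long as they run. A basic question about such a system is how many discoveries per test it can sustain at a given error level.

Let $\theta_t=0$ when the $t$-th null hypothesis holds and $\theta_t=1$ otherwise, and write $N_t=1-\theta_t$. Let $\delta_t\in\{0,1\}$ indicate a rejection, and put

$$R_t=\sum_{s\le t}\delta_s,\qquad V_t=\sum_{s\le t}N_s\delta_s,\qquad \operatorname{FDP}(t)=\frac{V_t}{R_t\vee1}.$$

Online FDR control requires $\operatorname{FDR}(t)=\mathbb E[\operatorname{FDP}(t)]\le\alpha$ for every $t$.

**Related works.** In α-investing and its generalizations, rejections earn wealth that pays for later tests (Foster & Stine, 2008; Aharoni & Rosset, 2014; Ramdas et al., 2017, 2018). SupLORD (Xu & Ramdas, 2022) retains this mechanism for conditionally super-uniform p-values, using time-uniform bounds of Katsevich & Ramdas (2020). Gang et al. (2023) obtain asymptotic control from estimated local false discovery rates. They assume a known null density and describe online optimality as open.

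For e-values, Xu & Ramdas (2024) introduced e-LOND, which Xu et al. (2026) improved by closure. Our starting point is the e-GAI framework of Zhang et al. (2025). It contains e-LORD and e-SAFFRON, and was sharpened by SCORE (Kuang et al., 2026). Zhang et al. ask how well an e-value procedure can adapt to the proportion of nulls, and how it should exploit a specific dependence structure. Ignatiadis et al. (2024) raised the first question offline. Bose & Bartroff (2026) find the best randomized offline rule within a certified class under arbitrary dependence. None of these works bounds the power of all procedures under conditional validity.

**Our contributions.** We answer both questions by determining the best possible long-run performance.

- We give the exact trade-off between FDR level and discovery rate, online and offline, for every stationary ergodic law (Theorem 3.1). No mixing, moment or density condition is needed. The lower bound covers randomized procedures that know the law.
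- We construct e-GLI, which approaches this trade-off with three scalar tuning parameters. Its FDR guarantee does not require stationarity (Theorem 3.4).
- We locate the threshold for α-death, show when randomization is necessary, and show that dependence never lowers the attainable rate (Sections 4.1 and 4.2).
- These results let the truth of a hypothesis depend on the past. For null sets fixed in advance, we find the limit for i.i.d. streams and for streams with unbounded gain–loss ratio, and bracket it otherwise (Theorem 4.4).

*Table 1. Long-run discovery rates on stationary ergodic streams.*

| Algorithm | Randomized | Rate attained |
|---|---|---|
| e-LOND, e-LORD | No | Zero |
| e-SAFFRON, SCORE | No | No positive rate if the gain–loss ratio is bounded |
| **e-GLI** | Yes | Optimal, up to an arbitrarily small excess in the level |

## 2. Preliminaries

### 2.1. Valid Streams & Procedures

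A *stream* consists of a filtration $(\mathcal F_t)$ and adapted variables $e_t\in[0,\infty)$, $\theta_t$ and $U_t$. The seed $U_t$ is uniform on $(0,1)$ and independent of $(\mathcal F_{t-1},e_t,\theta_t)$. The stream is *valid* if $\mathbb E[e_t\mid\mathcal F_{t-1},\theta_t]\le1$ on $\{\theta_t=0\}$, that is,

$$\mathbb E[N_te_t\mid\mathcal F_{t-1}]\le\mathbb E[N_t\mid\mathcal F_{t-1}].\tag{1}$$

As in Kuang et al. (2026), the filtration contains the past e-values, which e-SAFFRON also uses. Labels may depend on the past, as they do when hypotheses are chosen adaptively or when past prices trigger a bubble. The FDR proofs for e-GAI and SCORE hold under (1).

An *online procedure* computes $\delta_t$ from $(e_s,U_s)_{s\le t}$. It has *level* $\alpha$ if $\operatorname{FDR}(t)\le\alpha$ for all $t$ on all valid streams. An *offline procedure* computes, separately for each $n$, all $n$ decisions from $(e_s,U_s)_{s\le n}$. It only needs $\operatorname{FDR}(n)\le\alpha$.

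Let $P$ be a stationary ergodic law of $(e_t)_{t\in\mathbb Z}$. "Under $P$" means that the e-values have this law and are independent of the seeds. A procedure *attains rate* $r\in(0,1]$ if, under $P$,

$$\mathbb P(R_n\ge r'n)\to1\quad\text{for every }r'<r.$$

Let $\alpha^{\rm on}(r)$ and $\alpha^{\rm off}(r)$ be the infima of the levels at which some online, respectively offline, procedure attains $r$. The procedure may be designed for $P$.

### 2.2. Recap: e-GAI

The e-LORD algorithm, which includes e-LOND, rejects when $e_t\ge1/\alpha_t$ and maintains $\sum_t\alpha_t/(R_{t-1}+1)\le\alpha$. Hence $\sum_t\alpha_t/t<\infty$, and Kronecker's lemma gives $\sum_{t\le n}\alpha_t=o(n)$. Since $\delta_t\le m\alpha_t+\mathbb 1\{e_t>m\}$ for every $m$, we get $R_n/n\to0$ almost surely under every $P$. Sustained discovery therefore needs different accounting.

## 3. e-GLI: Gain–Loss Investing

### 3.1. The Exact Limit of FDR Control with e-values

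A *stake* is a bounded nonnegative function $\eta$ of the past $e_{<0}$. Its capped gain and its loss are

$$A(\eta)=\mathbb E[1\wedge\eta(e_0-1)_+],\qquad L(\eta)=\mathbb E[\eta(1-e_0)_+].$$

Define

$$\Phi(r)=\frac1r\inf_\eta\big\{L(\eta)+(r-A(\eta))_+\big\}.\tag{2}$$

With the convention $0/0=0$, define the *gain–loss ratio* $\Omega$ and its capped reciprocal $q$ by

$$\Omega=\operatorname*{ess\,sup}\frac{\mathbb E[(e_0-1)_+\mid e_{<0}]}{\mathbb E[(1-e_0)_+\mid e_{<0}]},\qquad q=1\wedge\frac1\Omega.$$

Finally, let $S_k$ be the partial sums of i.i.d. Bernoulli$(b)$ variables, and set

$$\Psi(b,a)=\sup_\tau\mathbb E\big[\max(a,S_\tau/\tau)\big],$$

where $\tau\ge1$ ranges over bounded stopping times. This is a variant of the stopping problem of Chow & Robbins (1965).

**Theorem 3.1.** *For every stationary ergodic $P$ and every $r\in(0,1]$,*

$$\alpha^{\rm off}(r)=\Phi(r),\qquad \alpha^{\rm on}(r)=\Psi\big(q,\Phi(r)\big).$$

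All proofs are in Appendix A. We have $\Psi(0,a)=a$, and for $a>0$,

$$a+b(1-a)\le\Psi(b,a)\le a+b\log(1/a).\tag{3}$$

Thus, when $\Phi(r)<1$, the online and offline limits agree exactly when $\Omega=\infty$.

The gap is often small. Take independent likelihood ratios of $\mathcal N(3,1)$ to $\mathcal N(0,1)$, with 20% alternatives. Then $\Omega\ge\mathbb E[e_0]>1600$, so the gap at $\Phi(r)=0.05$ is below $0.002$.

The lower bounds rest on the fact that $P$ does not identify the labels. The local false discovery rates compatible with (1) form the set

$$\mathcal L=\big\{\ell=\ell(e_{\le0})\in[0,1]:\ \mathbb E[\ell e_0\mid e_{<0}]\le\mathbb E[\ell\mid e_{<0}]\big\}.$$

The mean of the lowest $r$-fraction of $\ell$ has two standard expressions (see Rockafellar & Uryasev, 2000):

$$\Lambda_r(\ell)=\min_{0\le\phi\le1,\ \mathbb E\phi=r}\frac{\mathbb E[\phi\ell]}r=\max_{0\le z\le1}\Big\{z-\frac{\mathbb E(z-\ell)_+}{r}\Big\}.$$

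**Proposition 3.2.** *(a) $\Phi(r)=\max_{\ell\in\mathcal L}\Lambda_r(\ell)$.*

*(b) $\Phi$ is nondecreasing and $\Phi(0+)=q$.*

*(c) Some $\ell^0\in\mathcal L$ satisfies $\ell^0\ge q$ almost surely.*

So $\Phi(r)$ is the error of a Bayes oracle under the least favorable labeling. Part (c) parallels the duality between gain–loss ratios and pricing kernels of Bernardo & Ledoit (2000). It also explains $\Psi$. Each early rejection can be false with probability $q$, and the signals can stop just when the FDP is high.

### 3.2. Investing Rules

A *rule* is a stake $\eta$ together with a number $\beta\in[0,1]$. Let $\eta_t$ be the stake evaluated on the past of time $t$, with missing lags filled by ones. Put $\psi_t=1\wedge\eta_t(e_t-1)_+$. The rule proposes a rejection probability and a cost:

$$\phi_t=\psi_t+\beta(1-\psi_t),\qquad c_t=\eta_t(1-e_t)_++\beta(1-\psi_t).$$

For $\beta=0$, it rejects when $e_t\ge1+U_t/\eta_t$ and pays only when $e_t<1$. This applies stochastic rounding (Xu & Ramdas, 2023) to the gain of a bet. The parameter $\beta$ buys further rejections at full price.

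Since $\phi_t-c_t\le\eta_t(e_t-1)$, every valid stream satisfies

$$\mathbb E[N_t(\phi_t-c_t)\mid\mathcal F_{t-1}]\le0.\tag{4}$$

**Remark 3.3.** Zhang et al. (2025) show that e-SAFFRON cannot reproduce SAFFRON, and suggest that e-values may lose power. The accounting above does reproduce it. For a conditionally super-uniform $p_t$ and predictable $0<u\le\lambda<1$, the variable

$$e_t=1+\tfrac{1-\lambda}{u}\mathbb 1\{p_t\le u\}-\mathbb 1\{p_t>\lambda\}$$

is a valid e-value. The stake $u/(1-\lambda)$ with $\beta=0$ rejects exactly when $p_t\le u$. It pays SAFFRON's charge $u\mathbb 1\{p_t>\lambda\}/(1-\lambda)$.

### 3.3. The e-GLI Algorithm

Fix $\epsilon>0$ and rewards $0<b\le a\le1-\epsilon$. Put $K=\lceil256\epsilon^{-6}\rceil+2$ and $w_0=\epsilon/K$.

**Dictionary.** As in universal gambling (Algoet, 1992), we compete with a countable dense family. Take all rules with rational $\beta$ whose stake depends on finitely many lags and is a rational step function on finitely many rational boxes. List them, with repetitions, so that the $i$-th stake is at most $i-1$. Their proposals $(\phi^i_t,c^i_t)$ then satisfy $0\le c^i_t\le i$.

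**Learner with reward $y$.** Epoch $j\ge1$ consists of the $n_j=2^{j-1}$ times in $[2^{j-1},2^j)$. For a probability vector $p$ on $\{1,\dots,j\}$ and $\mu\in[0,1]$, let

$$H_t(p,\mu)=\sum_{i\le j}p^i\big\{(1-\mu)\phi^i_t+\mu\zeta^i_t\big\},\qquad \zeta^i_t=\frac{y\phi^i_t-c^i_t}{\epsilon}.$$

Start each epoch with $p$ uniform and $\mu=0$. At time $t$, output $(\phi_t,c_t)=\sum_ip_t^i(\phi^i_t,c^i_t)$. Then take a projected gradient step of size $n_j^{-1/2}$ on $H_t$, upward in $p$ and downward in $\mu$. The weights are predictable, so the output satisfies (4). The learners for $y=a$ and $y=b$ both operate from time 1.

**Runs.** A *run with reward $y$*, started after time $\sigma$, sets $W_\sigma=w_0$. At each later time $t$, in epoch $j$, it takes the output of its learner and sets, with $m_j=2j^3$,

$$\begin{gathered}x_t=1\wedge\frac{W_{t-1}}{m_j},\qquad \pi_t=x_t\phi_t,\qquad \kappa_t=x_tc_t,\\ \delta_t=\mathbb 1\{U_t\le\pi_t\},\qquad W_t=W_{t-1}+y\pi_t-\kappa_t.\end{gathered}$$

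Because $c_t\le j$, we have $\kappa_t\le W_{t-1}/2$ and $\kappa_t\le\sqrt{W_{t-1}}$. In particular, wealth stays positive. It is credited for the rejection *probability*, so it can recover from an arbitrarily small value without any rejection.

**Algorithm 1 (e-GLI).**

1. *Warm-up.* Perform $K$ successive runs with reward $b$, ending each at its first rejection.
2. *Main phase.* Start a run with reward $a$ and continue it forever.

**Theorem 3.4.** *(a) On every valid stream and at every bounded stopping time $T$, e-GLI satisfies*

$$\mathbb E[\operatorname{FDP}(T)]\le\Psi(b,a)+3\epsilon.$$

*Moreover, $\limsup_t\operatorname{FDP}(t)\le a+\epsilon$ almost surely on $\{R_t\to\infty\}$.*

*(b) Under every stationary ergodic $P$ with $q<b-\epsilon$, and for every $r$ with $\Phi(r)<a-\epsilon$, we have $\liminf_tR_t/t\ge r$ almost surely.*

By (3), any parameters with $a+b\log(1/a)+3\epsilon\le\alpha$ give level $\alpha$. Under any valid labeling, the rate of *true* discoveries in (b) is at least $(1-a-\epsilon)r$.

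## 4. Further Discussions on e-GLI

### 4.1. α-Death & Randomization

The function $\Psi$ is continuous and monotone (Lemma A.1). Theorem 3.1 therefore gives a sharp threshold: some positive rate is attainable online if $\alpha>\Psi(q,q)$, and none is if $\alpha<\Psi(q,q)$. When $\Omega$ is finite, attaining any positive rate also requires randomization.

**Proposition 4.1.** *Suppose $q>0$. Every online procedure of level $\alpha<1$ that ignores the seeds satisfies, under $P$,*

$$\mathbb P(R_t=0\text{ for all }t)\ge(1-\alpha)^{1/q}.$$

### 4.2. The Effect of Dependence

**Proposition 4.2.** *Among stationary ergodic laws with a given marginal, the i.i.d. law maximizes both $\alpha^{\rm on}(r)$ and $\alpha^{\rm off}(r)$.*

**Example 4.3.** Let $\theta_t$ be a stationary Markov chain that moves from 0 to 1 with probability $h$, and back with probability $2h$. Given the labels, let null e-values be independent and uniform on $\{0,2\}$, and let $e_t=2$ under the alternative.

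The i.i.d. stream with the same marginal has $\Omega=2$. On it, not even an offline procedure attains a positive rate at a level below $1/2$.

On the dependent stream, stake 1 whenever the last $k$ e-values equal 2. As $h\to0$, we get $A\to(1+2^{-k})/3$ and $L\to2^{-k}/3$. Since $k$ is arbitrary, $\Phi(1/3)\to0$. At any level, e-GLI can therefore find nearly all alternatives once $h$ is small, although no e-value exceeds 2.

### 4.3. Null Sets Fixed in Advance

Define $\alpha^{\rm fix}(r)$ like $\alpha^{\rm on}(r)$, but require control only on valid streams with nonrandom labels, at all bounded stopping times. For procedures that never reject a zero e-value, control at fixed times implies control at stopping times, because the e-values can be set to zero after stopping. This includes every rule of the form $e_t\ge1/\alpha_t$.

Let $\mathcal Q$ be the set of stationary laws of $(e_t,N_t)_{t\in\mathbb Z}$ whose e-values have law $P$ and which satisfy

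$$\mathbb E[e_0\mid e_{<0},(N_t)_{t\in\mathbb Z}]\le1\quad\text{on }\{N_0=1\}.$$

Put $\ell^Q=Q(N_0=1\mid e_{\le0})$ and $\Phi^{\rm fix}(r)=\sup_{Q\in\mathcal Q}\Lambda_r(\ell^Q)$.

**Theorem 4.4.** *(a) If $P$ is i.i.d., then $\alpha^{\rm fix}(r)=\Psi(q,\Phi(r))$.*

*(b) For every stationary ergodic $P$,*

$$\Phi^{\rm fix}(r)\le\alpha^{\rm fix}(r)\le\Psi\big(q,\,q\vee\Phi^{\rm fix}(r)\big).$$

*In particular, $\alpha^{\rm fix}=\Phi^{\rm fix}$ when $\Omega=\infty$.*

*(c) For some two-state Markov chain, $\alpha^{\rm fix}(2/3)<\alpha^{\rm on}(2/3)$.*

Adaptive choice of hypotheses is thus asymptotically free on i.i.d. streams, but it can have a first-order cost on dependent ones.

## 5. Summary

The conditional gain and loss of an e-value stream determine how many discoveries it can support. The optimal accounting turns gains into randomized rejections and charges only losses. The dependence structure enters through the stake, which e-GLI learns.

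Two limitations remain. First, the power results are asymptotic. The warm-up length and the dictionary are chosen for the proofs, and we make no claim about performance at moderate horizons. Second, for dependent streams with fixed null sets and finite $\Omega$, Theorem 4.4 gives only bounds.

## A. Proofs

We use two published results.

- **Minimax** (Sion, 1958). Let $C$ be compact and convex, and let $D$ be convex. If $J$ is concave and upper semicontinuous on $C$, and affine and continuous on $D$, then $\max_C\inf_DJ=\inf_D\max_CJ$.
- **Regret** (Zinkevich, 2003). Consider projected gradient steps of size $\lambda$ on a compact convex set of diameter $d$, for linear payoffs with gradient norms at most $G$. The regret against any fixed point after $n$ steps is at most $d^2/(2\lambda)+\lambda nG^2/2$.

### A.1. Proof of Proposition 3.2

(a) Let $\mathcal K$ be the convex cone generated by the functions $\eta\cdot((e_0\wedge m)-1)$, for stakes $\eta$ and integers $m\ge1$. By monotone convergence, a function $\ell(e_{\le0})\in[0,1]$ belongs to $\mathcal L$ exactly when $\mathbb E[\ell g]\le0$ for all $g\in\mathcal K$. In particular, $\mathcal L$ is weakly compact in $L^2$.

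For $0\le\ell\le1$, $0\le z\le1$ and $g\in\mathcal K$, put

$$J=zr-\mathbb E(z-\ell)_+-\mathbb E[\ell g].$$

This is concave and norm continuous in $(\ell,z)$, hence weakly upper semicontinuous, so the minimax theorem applies. The infimum over $g$ is $-\infty$ unless $\ell\in\mathcal L$. Therefore $\max\inf J=r\max_{\mathcal L}\Lambda_r$.

In the other order, pointwise maximization gives

$$\max_{\ell\in[0,1]}\{-(z-\ell)_+-\ell g\}=g_--z(1\wedge g_+).$$

The maximizer is $1$, $z$ or $0$ according as $g\le0$, $0<g\le1$ or $g>1$. Hence

$$\inf\max J=\inf_{g\in\mathcal K}\big\{\mathbb Eg_-+(r-\mathbb E[1\wedge g_+])_+\big\}.$$

The expression in braces is nonincreasing in $g$. Every $g\in\mathcal K$ lies below some $\eta(e_0-1)$, and each $\eta(e_0-1)$ is an increasing limit of members of $\mathcal K$. So the infimum equals $r\Phi(r)$.

(b) Monotonicity follows from (a). By the definition of $q$, we have $L(\eta)\ge qA(\eta)$. Thus $L+(r-A)_+\ge qr$, and $q\le\Phi\le1$.

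If $q<b<1$, some indicator stake satisfies $L(\eta)<b\,\mathbb E[\eta(e_0-1)_+]$. As $s\downarrow0$, the ratio $A(s\eta)/s$ increases to $\mathbb E[\eta(e_0-1)_+]$. For small $s$ we get $L(s\eta)<bA(s\eta)$, and so $\Phi(A(s\eta))<b$.

(c) Let $(\ell_r,z_r)$ attain the maximum in (a). Then $z_r\ge q$ and $\mathbb E(q-\ell_r)_+\le\mathbb E(z_r-\ell_r)_+\le r$. Let $\ell^0\in\mathcal L$ be a weak limit point as $r\downarrow0$. Weak lower semicontinuity gives $\mathbb E(q-\ell^0)_+=0$. ∎

### A.2. Three Lemmas

**Lemma A.1.** *The function $\Psi$ is continuous, nondecreasing in both arguments, and satisfies (3).*

*Proof.* The value $\Psi_K$ obtained by requiring $\tau\le K$ is $v(0,0)$, where $v(K,s)=\max(a,s/K)$ and, for $0\le s\le k<K$,

$$v(k,s)=\max\Big\{a,\ \frac{s}{k\vee1},\ b\,v(k+1,s+1)+(1-b)\,v(k+1,s)\Big\}.\tag{5}$$

By backward induction, $v$ takes values in $[0,1]$, is nondecreasing in $s$, $a$ and $b$, and is continuous in $(b,a)$.

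The sequence $S_k/k$ is a reverse martingale. Doob's $L^2$ inequality gives

$$0\le\Psi-\Psi_K\le2\,\mathbb E\sup_{k\ge K}|S_k/k-b|\le2/\sqrt K,$$

so continuity and monotonicity pass to $\Psi$. Taking $\tau=1$ gives the lower bound in (3). Integrating the maximal inequality $\mathbb P(\sup_kS_k/k>x)\le b/x$ over $x\in[a,1]$ gives the upper bound. ∎

**Lemma A.2.** *On a valid stream, start a run with reward $y\le1-\epsilon$ after a stopping time $\sigma$. Let $\Delta R_t$ and $\Delta V_t$ count its rejections and false rejections. For $k\ge3$, outside an event of probability at most $16\epsilon^{-2}(k-2)^{-1/2}$,*

$$\Delta V_t\le(y+\epsilon)\Delta R_t+\epsilon k\quad\text{for all }t>\sigma.$$

*Proof.* All sums run over $\sigma<s\le t$. Put $\Pi_t=\sum\pi_s$, $D_t=k-1+\Pi_{t-1}$ and

$$Z_t=(N_t-y-\epsilon)(\delta_t-\pi_t)+N_t(\pi_t-\kappa_t).$$

By (4), $\mathbb E[Z_t\mid\mathcal F_{t-1}]\le0$. Since $\kappa_t\le W_{t-1}$, we have $\sum\kappa_s\le\epsilon+y\Pi_{t-1}$. Therefore

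$$\Delta V_t-(y+\epsilon)\Delta R_t\le\sum Z_s+\epsilon-\epsilon\Pi_t.\tag{6}$$

Next, $\kappa_t\le\sqrt{W_{t-1}}\le\sqrt{D_t}$, so

$$\mathbb E[Z_t^2\mid\mathcal F_{t-1},e_t,\theta_t]\le\pi_t(1-\pi_t)+(\pi_t-\kappa_t)^2\le(\pi_t+\kappa_t)\sqrt{D_t}.$$

Let $C_t=\sum(\pi_s+\kappa_s)$. Then $C_t\le2+2\Pi_{t-1}$, so $D_t\ge k-2+C_t/2$. The martingale $M_t=\sum(Z_s-\mathbb E[Z_s\mid\mathcal F_{s-1}])/D_s$ thus satisfies

$$\mathbb EM_t^2\le\mathbb E\sum\frac{C_s-C_{s-1}}{(k-2+C_s/2)^{3/2}}\le\int_0^\infty\frac{du}{(k-2+u/2)^{3/2}}=\frac4{\sqrt{k-2}}.$$

By the maximal inequality, $\sup_t|M_t|\le\epsilon/2$ outside an event of the stated probability. As $D_t$ is nondecreasing, summation by parts then gives $\sum Z_s\le\epsilon D_t$. Substitute this into (6). ∎

**Lemma A.3.** *Suppose $\Phi(r)<y-\epsilon$. Under $P$, almost surely, for every starting time, the run with reward $y$ satisfies $\liminf_t\Delta R_t/t\ge r$.*

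*Proof.* There are countably many starting times, so we may fix one. Fix also $0<r'<r$.

*Step 1: a good rule.* Choose $\eta$ with $L+(r-A)_+<(y-\epsilon)r$, and choose $\beta$ with $\beta(1-A)=(r-A)_+$. The stationary means of this rule satisfy $\mathbb E\phi\ge r$ and $\mathbb Ec<(y-\epsilon)\mathbb E\phi$.

Both means are continuous in $(\eta,\beta)\in L^1\times[0,1]$, and the dictionary is dense. Hence some rule $i$ has $\rho:=\mathbb E\phi^i>r'$ and $\mathbb E\zeta^i\ge\rho$.

*Step 2: the learner matches it.* Let $I$ be an initial segment of epoch $j\ge i$. All error terms below are uniform in $I$. The gradients of $H_t$ in $p$ and in $\mu$ have norm at most $G_j=2j^{3/2}/\epsilon$, so both regrets are $o(n_j)$. Therefore

$$\min_\mu\sum_IH_t(p_t,\mu)\ge\sum_IH_t(p_t,\mu_t)-o(n_j)\ge\sum_I\{(1-\mu_t)\phi^i_t+\mu_t\zeta^i_t\}-o(n_j).$$

Let $\xi_t$ be a bounded, centered, stationary ergodic sequence, and put $\bar\xi_t=m^{-1}\sum_{k=0}^{m-1}\xi_{t+k}$. Within the epoch, $|\mu_{t+1}-\mu_t|\le G_jn_j^{-1/2}\to0$. For fixed $m$, shifting indices and applying the ergodic theorem gives, almost surely,

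$$\Big|\sum_I\mu_t\xi_t\Big|\le\sum_I|\bar\xi_t|+o(n_j)\le n_j\,\mathbb E|\bar\xi_0|+o(n_j).$$

Since $\mathbb E|\bar\xi_0|\to0$ as $m\to\infty$, the left side is $o(n_j)$. The same holds with weights $1-\mu_t$. Apply this to the centered versions of $\phi^i_t$ and $\zeta^i_t$, and take $\mu=0$ and $\mu=1$. We obtain

$$\sum_I\phi_t\ge\rho|I|-o(n_j),\qquad\sum_I(y\phi_t-c_t)\ge\epsilon\rho|I|-o(n_j).\tag{7}$$

*Step 3: eventually $x_t=1$.* Let $F(w)=\log w$ for $w\le1$ and $F(w)=w-1$ for $w\ge1$. Then $\log w\le F(w)\le w$.

Put $d_t=y\phi_t-c_t$, so that $|d_t|\le j$. At time $t$, the ratio $W/m_j$ moves by $x_td_t/m_j$ from a point where $F'=1/x_t$. During this move it stays at least $x_t/2$, where $F'$ is $4/x_t^2$-Lipschitz. So $m_jF(W/m_j)$ increases by at least $d_t-2d_t^2/m_j\ge d_t-1/j$.

Let $W^{(j)}$ be the wealth entering epoch $j$. If $I$ ends at $t$, then (7) gives

$$m_jF(W_t/m_j)\ge m_jF(W^{(j)}/m_j)+\epsilon\rho|I|-o(n_j).\tag{8}$$

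Put $\gamma=\epsilon\rho/2$. Suppose that $W^{(j+1)}\le m_j$ for all large $j$. Then (8) yields $\log W^{(j+1)}\ge\log W^{(j)}+\gamma n_j/m_j$, which contradicts that bound.

So $W^{(j)}>m_{j-1}\ge m_j/8$ for arbitrarily large $j$. For such $j$, (8) gives $W^{(j+1)}\ge\gamma n_j>m_j$, and by induction this holds in all later epochs. Within these epochs, (8) gives $W_t\ge W^{(j)}-m_j-o(n_j)$, which eventually exceeds $m_j$.

Thus $\pi_t=\phi_t$ eventually. By (7) and the strong law for the bounded martingale differences $\delta_t-\pi_t$, we get $\liminf\Delta R_t/t\ge\rho>r'$. Let $r'\uparrow r$. ∎

### A.3. Proof of Theorem 3.4

(a) Let $\sigma_k$ be the time of the $k$-th rejection, with $\sigma_0=0$. For $k<K$, define

$$I_k=\{t:\sigma_k<t\le\sigma_{k+1}\wedge T\},\qquad B_k=v(k+1,V_{\sigma_k}+1)-v(k+1,V_{\sigma_k})\in[0,1].$$

By (5), at a time $t\in I_k$ the process $v(R_t,V_t)$ increases by at most $B_k\delta_t(N_t-b)$. The factor $B_k\mathbb 1\{t\in I_k\}$ is predictable. With $T'=T\wedge\sigma_K$, inequality (4) therefore gives

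$$\mathbb E\,v(R_{T'},V_{T'})-v(0,0)\le\mathbb E\sum_{k<K}B_k\sum_{t\in I_k}(\kappa_t-b\pi_t)\le Kw_0=\epsilon.$$

The last inequality holds because each run has positive wealth. Hence

$$\mathbb E\max\big(a,\operatorname{FDP}(T')\big)\le\Psi(b,a)+\epsilon.\tag{9}$$

Apply Lemma A.2 to the main phase with $k=K$. Outside an event of probability at most $\epsilon$, on $\{T>\sigma_K\}$ we have

$$\operatorname{FDP}(T)\le\frac{V_{\sigma_K}+a\Delta R_T}{K+\Delta R_T}+\epsilon\le\max\big(a,\operatorname{FDP}(T')\big)+\epsilon.$$

Together with (9), this proves the FDR bound. Letting $k\to\infty$ in Lemma A.2 proves the bound on the upper limit.

(b) Since $\Phi(0+)=q<b-\epsilon$, Lemma A.3 shows that every warm-up run ends. The same lemma gives the rate of the main phase. ∎

### A.4. Proof of Theorem 3.1

*Upper bounds.* These are trivial if $\Phi(r)=1$. Otherwise take $b=q+2\epsilon$ and $a=\Phi(r)+2\epsilon$, with $\epsilon$ small. Theorem 3.4 and the continuity of $\Psi$ give the online bound as $\epsilon\to0$.

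Offline, use a single run with reward $a$ from time 1, and cancel all rejections if $R_n<K$. By Lemmas A.2 and A.3, this procedure has level $a+3\epsilon$ and attains $r$.

*Offline lower bound.* Take a procedure of level $\alpha$ that attains $r$. Let $(\ell,z)$ attain the maximum in Proposition 3.2(a), and let $\ell_t$ be $\ell$ shifted to time $t$.

Draw $e$ from $P$, draw further independent uniforms $U'_t$, and set $N_t=\mathbb 1\{U'_t\le\ell_t\}$. Since $\ell\in\mathcal L$, this stream is valid for $\mathcal F_t=\sigma(e_{\le t},U_{\le t},U'_{\le t})$. Given $(e,U)$, the decisions are fixed and the labels are independent. Thus

$$V_n=\sum_{t\le n}\delta_t\ell_t+O_{\mathbb P}(\sqrt n)\ge zR_n-\sum_{t\le n}(z-\ell_t)_++O_{\mathbb P}(\sqrt n).$$

The ergodic theorem and the attained rate give

$$\operatorname{FDP}(n)\ge z-\mathbb E(z-\ell)_+/r-o_{\mathbb P}(1)=\Phi(r)-o_{\mathbb P}(1).\tag{10}$$

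Hence $\alpha\ge\Phi(r)$.

*Online lower bound.* Now let the procedure be online. Fix $n_0$, and generate the labels up to time $n_0$ from $\ell^0$ of Proposition 3.2(c) instead. The stream remains valid, and (10) still holds.

The rejection times $\sigma_k$ are distinct, almost surely finite, and determined by $(e,U)$. Hence the variables $Y_k=\mathbb 1\{U'_{\sigma_k}\le q\}$ are i.i.d. Bernoulli$(q)$. Moreover, $N_{\sigma_k}\ge Y_k$ whenever $\sigma_k\le n_0$.

Let $S_k$ be their partial sums, let $\tau$ be a bounded stopping time for them, and put

$$E=\{\sigma_\tau\le n_0,\ S_\tau/\tau>\Phi(r)\}.$$

On $E$, replace the stream after time $\sigma_\tau$ by true nulls with $e_t=1$. The change occurs at a stopping time, so validity is preserved.

On $E$, all later rejections are false, and hence $\operatorname{FDP}(n)\ge S_\tau/\tau$ for $n\ge n_0$. Off $E$, nothing has changed and (10) applies. Letting $n\to\infty$ gives

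$$\alpha\ge\mathbb E[(S_\tau/\tau)\mathbb 1_E]+\Phi(r)\,\mathbb P(E^c).$$

As $n_0\to\infty$, the right side tends to $\mathbb E\max(\Phi(r),S_\tau/\tau)$. Take the supremum over $\tau$. ∎

### A.5. Proof of Proposition 4.1

Generate all labels from $\ell^0$ as in Section A.4. Let $\sigma$ be the first rejection time, and put

$$h_t=\mathbb P(\sigma=t\mid\mathcal F_{t-1}),\qquad d_t=\mathbb P(\sigma=t,N_t=0\mid\mathcal F_{t-1})\le(1-q)h_t.$$

Define $\mathbb P'$ by the mean-one density

$$\prod_{t\le n}\frac{1-\mathbb 1\{\sigma=t,N_t=0\}}{1-d_t}.$$

On $\{N_t=1\}$, the $t$-th factor equals the predictable number $1/(1-d_t)$, so (1) is preserved. The density does not involve the seeds, because the procedure ignores them. The stream is therefore valid under $\mathbb P'$.

Under $\mathbb P'$, a first rejection by time $n$ is always false. Replacing the stream after $\sigma$ by true nulls with $e_t=1$ shows that $\mathbb P'(\sigma\le n)\le\alpha$.

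Under $\mathbb P$, the process $M_n=\mathbb 1\{\sigma>n\}\prod_{t\le n}(1-h_t)^{-1}$ is a nonnegative supermartingale started at one. Bernoulli's inequality gives $1-d_t\ge(1-h_t)^{1-q}$. By Hölder's inequality,

$$1-\alpha\le\mathbb P'(\sigma>n)\le\mathbb E\big[\mathbb 1\{\sigma>n\}M_n^{1-q}\big]\le\mathbb P(\sigma>n)^q.$$

Let $n\to\infty$. ∎

### A.6. Proof of Proposition 4.2

Under an i.i.d. law, $L(\eta)=L(\mathbb E\eta)$, and Jensen's inequality gives $A(\eta)\le A(\mathbb E\eta)$. So constant stakes suffice in (2). A constant stake has the same $A$ and $L$ under every law with the given marginal. The i.i.d. law therefore maximizes $\Phi(r)$, and also $q=\Phi(0+)$. Apply Theorem 3.1 and Lemma A.1. ∎

### A.7. Proof of Theorem 4.4

**(a)** The upper bound follows from Theorem 3.4.

For the lower bound, replace $\ell$ and $\ell^0$ in Section A.4 by their conditional expectations given $e_0$. By independence, both remain in $\mathcal L$. The bound $\ell^0\ge q$ persists, and $\Lambda_r(\ell)$ does not decrease, by Jensen's inequality.

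Now $N_t$ is a function of the triple $(e_t,U_t,U'_t)$, and these triples are independent over $t$. Conditioning on all labels therefore gives a valid stream with nonrandom labels. Repeat the online lower bound, but leave the stream unaltered and stop at $\sigma_\tau$ on $E$ and at $n$ otherwise.

**(b)** *Lower bound.* Each $Q\in\mathcal Q$ is a mixture of valid streams with nonrandom labels. Let a procedure of level $\alpha$ attain $r$. Fix $0<r'<r$, and put $k=\lceil r'n\rceil$ and $T=n\wedge\sigma_k$. Then $\mathbb ER_T/k\to1$. Since $\delta_t\mathbb 1\{t\le T\}$ depends only on $e_{\le t}$ and the seeds,

$$\alpha k\ge\mathbb EV_T=\mathbb E\sum_{t\le T}\delta_t\ell^Q_t\ge z\,\mathbb ER_T-n\,\mathbb E(z-\ell^Q)_+.$$

Let $n\to\infty$ and $r'\uparrow r$, and maximize over $z$ and $Q$.

*Upper bound.* We bound false discoveries by maximizing over a confidence set of labelings. This idea goes back to Genovese & Wasserman (2004); see Fischer & Ramdas (2024) for online versions. The claim is trivial if $q\vee\Phi^{\rm fix}(r)=1$. Otherwise fix $q\vee\Phi^{\rm fix}(r)<a'<a<1$.

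*Step 1: a target rule.* Work on the compact space $([0,\infty]\times\{0,1\})^{\mathbb Z}$. Consider the functions $\eta N_0((e_0\wedge m)-1)$, with integers $m\ge1$. Here $\eta$ ranges over a countable uniformly dense family of nonnegative continuous functions of finitely many coordinates of $(e_{<0},(N_t)_{t\in\mathbb Z})$. List these functions as $g^1,g^2,\dots$, rescaled so that $|g^i|\le1$.

A stationary law with e-marginal $P$ belongs to $\mathcal Q$ exactly when all the $g^i$ have nonpositive mean. So $\mathcal Q$ is compact and convex.

Apply the minimax theorem to $\mathbb E_Q[N_0\phi]$, over continuous finite-memory functions $\phi(e_{\le0})\in[0,1]$ with mean $r$. These are $L^1$-dense among all measurable functions with that range and mean. We obtain one such $\phi$ with

$$\max_{Q\in\mathcal Q}\mathbb E_Q[N_0\phi]<a'r.\tag{11}$$

Put $\delta^*_t=\mathbb 1\{U_t\le\phi_t\}$ and $R^*(u,t)=\sum_{u<s\le t}\delta^*_s$.

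*Step 2: plausible labelings.* For a binary sequence $\nu$, let $g^i_s(\nu)$ be $g^i$ evaluated at $(e,\nu)$ shifted to time $s$, with unobserved initial lags filled by constants. Put also $g^0_s(\nu)=\nu_s(\delta^*_s-\phi_s)$. Call $\nu$ *plausible at $t$* if

$$\sum_{u<s\le t}g^i_s(\nu)\le t^{2/3}\quad\text{for all }0\le u<t\text{ and }0\le i\le t.$$

Let $\bar V(u,t)$ be the maximum of $\sum_{u<s\le t}\nu_s\delta^*_s$ over these $\nu$. It is observable at time $t$.

On a valid stream with nonrandom labels, the $g^i_s(N)$ are supermartingale differences bounded by one. By Azuma's inequality, $N$ is plausible at all $t\ge K$, except with probability at most

$$\chi_K=\sum_{t\ge K}t(t+1)\exp(-t^{1/3}/2).$$

We claim that under $P$, almost surely,

$$\max_{u<t}\{\bar V(u,t)-a'R^*(u,t)\}\le o(t).\tag{12}$$

If not, there are intervals $(u,t]$ of length at least a fixed multiple of $t\to\infty$, and plausible sequences $\nu$, with $\sum_{u<s\le t}\nu_s\delta^*_s\ge a'R^*(u,t)$. Let $Q$ be a limit point of the empirical laws of the shifts of $(e,\nu)$ over these intervals.

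The law $Q$ is stationary, and it has e-marginal $P$ by the ergodic theorem. The constraints for $i\ge1$ give $Q\in\mathcal Q$. Since $R^*(u,t)/(t-u)\to r$, the constraint for $i=0$ gives $\mathbb E_Q[N_0\phi]\ge a'r$. This contradicts (11).

*Step 3: the procedure.* Take $\epsilon$ so small that $b:=q+2\epsilon\le a\le1-\epsilon$. Choose $\gamma>0$ with $\Phi(2\gamma)<b-\epsilon$. After the warm-up of Algorithm 1, alternate the following phases, where $u$ denotes the start of the current phase.

- *Investing.* Perform a fresh run with reward $b$ until $R_t\ge\max(\gamma t,2R_u)$.
- *Trial.* Set $\delta_t=\delta^*_t$ as long as $\bar V(u,t)\le aR^*(u,t)+\epsilon R_u$. At the first violation, set $\delta_t=0$ and end the phase.

The $m$-th investing phase, for $m\ge0$, starts with $R_u\ge2^mK$. Lemma A.2 with $k=2^mK$ has failure probability at most $2^{-m/2}\epsilon$. So, outside an event of probability at most $4\epsilon+\chi_K$, every phase satisfies

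$$\Delta V_t\le(a+\epsilon)\Delta R_t+\epsilon R_u.$$

By doubling, the values $R_u$ of all phases begun by time $t$ sum to at most $4R_t$. Hence $V_t\le V_{\sigma_K}+a(R_t-K)+5\epsilon R_t$ after the warm-up. With (9), the level is at most $\Psi(b,a)+10\epsilon+\chi_K$.

Under $P$, every investing phase ends, by Lemma A.3. During a trial,

$$(a-a')R^*(u,t)+\epsilon R_u\ge(a-a')r(t-u)+\epsilon\gamma u-o(t),$$

which grows linearly in $t$, uniformly in $u$. By (12), only finitely many violations occur. The last trial never ends, so $R_t/t\to r$. Let $\epsilon\to0$, and then let $a\downarrow q\vee\Phi^{\rm fix}(r)$.

**(c)** Let $e_t\in\{0,2\}$, where 0 is always followed by 2, and 2 is followed by a fair choice. Then $\Omega=\infty$, and each of the transitions $0\to2$, $2\to2$ and $2\to0$ has stationary probability $1/3$. The function $\ell=\mathbb 1\{e_{-1}=2\}$ belongs to $\mathcal L$, so $\alpha^{\rm on}(2/3)\ge\Lambda_{2/3}(\ell)=1/2$.

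For $Q\in\mathcal Q$, validity forces $N_0=0$ when $e_{-1}=0$. It also gives

$$Q(N_0=1,e_0=2)\le Q(N_0=1,e_0=0)\le1/3.$$

Equality throughout would force $N_0=\mathbb 1\{e_{-1}=2\}$. Then $e_0=2$ on the event $\{N_0=N_1=1\}$, which has positive probability. This contradicts $Q\in\mathcal Q$.

By compactness, $\max_QQ(N_0=1,e_0=2)<1/3$. Taking $\phi=\mathbb 1\{e_0=2\}$ in the definition of $\Lambda_{2/3}$ and using (b), we get $\alpha^{\rm fix}(2/3)=\Phi^{\rm fix}(2/3)<1/2$. ∎
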